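# Interpolation Thresholds and Multiple Descent for Operator-Valued Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalar model built on $D$ random Fourier frequencies interpolates $2D$ points, and its ridgeless test error peaks at that sample size. We ask what replaces the number $2D$ for operator-valued random Fourier features, where each frequency feeds only a subspace of the output space $\mathbb R^p$. Dividing the number of parameters by $p$ is wrong in general. The model has up to $p$ thresholds, the Harder–Narasimhan slopes of these subspaces. We prove that they determine the rank of the Gram matrix exactly, except for sample sizes within $p$ of a threshold. For kernels defined by differential operators, such as curl-free and divergence-free kernels, this holds for every set of distinct inputs. We then show that the variance of ridgeless regression has a peak at each threshold, for every input density. For nondegenerate features and widely spread inputs, it stays bounded at all other ratios of sample size to frequencies.

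## 1 Introduction

Multi-task regression and vector field learning call for models whose outputs are coupled. Operator-valued kernels provide such models. Brault, d'Alché-Buc and Heinonen (2016) made them scalable with Operator Random Fourier Features (ORFF), which attach a positive semi-definite matrix $A(\omega)$ to each frequency $\omega$. In their main examples this matrix is singular, and its range turns with $\omega$. It is the line through $\omega$ for the curl-free kernel, and the orthogonal hyperplane for the divergence-free kernel.

This has no scalar counterpart, and it raises a basic question. *How many points can an ORFF model interpolate, and where does its ridgeless test error peak?* With $D$ frequencies of rank $r$ and $N$ labels in $\mathbb R^p$, counting parameters suggests the single threshold $N=2Dr/p$. We show that this number is only an average of the true thresholds. For instance, consider a displacement field in $\mathbb R^3$ observed together with its pressure gradient. The count gives $N=D$, whereas the thresholds are $2D/3$ and $4D/3$.

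The contributions are the following.

1. We attach to every ORFF model a canonical flag of output subspaces and a list of thresholds. For kernels with a polynomial symbol, these are deterministic once $D>p^2/4$.
2. We determine the rank of the Gram matrix up to an additive error $p^2/4$, and exactly outside windows whose width does not depend on $N$, $D$ or the input dimension.
3. We prove a non-asymptotic lower bound on the variance of ridgeless regression, with a peak at every threshold.
4. We prove that there are no other peaks in a proportional limit with widely spread inputs.

Section 2 defines the thresholds. Section 3 states the rank theorem and applies it to examples. Section 4 treats learning, and Section 5 concludes. The main proofs are in the Appendix.

### 1.1 Notations

We write $M^*$ for the transpose of $M$, $M^+$ for its pseudo-inverse, $\|M\|$ for its spectral norm and $\|M\|_F$ for its Frobenius norm. The orthogonal projector onto a subspace $W$ is $P_W$, and $W\ominus U$ is the orthogonal complement of $U$ in $W$. We set $t_+=\max(t,0)$.

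### 1.2 Background

**Operator Random Fourier Features.** We consider kernels on $\mathbb R^d$ of the form
$$K(x,z)=\mathbb E_{\omega\sim\mu}\big[\cos\langle x-z,\omega\rangle\,A(\omega)\big],\qquad A(\omega)=B(\omega)B(\omega)^*,$$
where $B(\omega)$ is a real $p\times p'$ matrix and $\mu$ has a density. Given independent $\omega_1,\dots,\omega_D\sim\mu$, the ORFF model is
$$f_\theta(x)=\frac1{\sqrt D}\sum_{j=1}^D B(\omega_j)\big(\cos\langle\omega_j,x\rangle\,\theta_j+\sin\langle\omega_j,x\rangle\,\theta_j'\big).$$
For inputs $x_1,\dots,x_N$, the design matrix is $\mathbf Z:\theta\mapsto(f_\theta(x_n))_{n\le N}$ and the Gram matrix is $\tilde{\mathbf K}=\mathbf Z\mathbf Z^*$. The model fits all labels exactly when $\operatorname{rank}\tilde{\mathbf K}=Np$. The frequencies are almost surely linearly independent over $\mathbb Q$, and we assume this throughout.

Brault et al. (2016) and Minh (2016) bound the uniform error of the kernel approximation. Lanthaler and Nelsen (2023) and Nguyen and Mücke (2026) bound the risk of regularized vector-valued estimators. To our knowledge, the rank of $\tilde{\mathbf K}$ has not been studied.

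**Double and multiple descent.** The closest statistical result is due to Holzmüller (2021). For scalar models with $\nu$ features and an almost surely full-rank design, he shows that the variance of ridgeless regression is at least $\min(N,\nu)/(|N-\nu|+1)$ times the noise variance. We reuse his whitening and leave-one-out arguments, but the full-rank hypothesis fails between two of our thresholds. Multiple peaks have also been traced to the zero pattern of a design (Huang et al., 2026) and to heterogeneous data (Moisescu-Pareja and Dohmatob, 2026). Here the inputs are identically distributed, and the matrices $A(\omega)$ need not commute.

**Generic ranks.** Rank formulas involving an optimization over subspaces have several precedents. For rank-one blocks with generic coefficients, they reduce to the matroid union theorem. Crawley-Boevey (1996) gives an asymptotic formula for quiver representations. Levi, Mosheiff and Shagrithaya (2024) obtain rate thresholds of the same shape for random linear and Reed–Solomon codes. In these works the subspaces are fixed first, and the coefficients are then chosen freely. In an ORFF model with given inputs, one frequency determines both the subspace and the $N$ phases.

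## 2 Thresholds of an ORFF model

### 2.1 A flag of output subspaces

Let $E_j=\operatorname{Im}A(\omega_j)$. Let $\mathcal F$ be the space of all functions $f_\theta$, and $\mathcal F_W$ the subspace of those with values in $W\subset\mathbb R^p$. Its dimension is
$$m(W)=2\sum_{j=1}^D\dim(E_j\cap W).$$
This function is supermodular: $m(W+W')+m(W\cap W')\ge m(W)+m(W')$. The next statement is the classical filtration of Harder and Narasimhan (1975) in our setting.

**Proposition 1.** *There are unique subspaces $0=W_0\subsetneq\dots\subsetneq W_s=\mathbb R^p$ and numbers $\nu_1>\dots>\nu_s\ge0$ such that $W_i$ is the only maximizer of $m(W)-t\dim W$ for $\nu_{i+1}<t<\nu_i$. Here $\nu_0=\infty$ and $\nu_{s+1}=-\infty$. Moreover, for every subspace $W$,*
$$m(W)-m(W_{i-1})\le\nu_i(\dim W-\dim W_{i-1}),\quad\text{with equality for }W=W_i.\tag{1}$$

We call the $\nu_i$ the *thresholds* of the model, and $p_i=\dim W_i-\dim W_{i-1}$ their *multiplicities*. Thus $W_1$ is the largest output subspace with the most parameters per dimension. Since $\sum_ip_i\nu_i=\dim\mathcal F$, the parameter count $\dim\mathcal F/p$ is a weighted mean of the thresholds.

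### 2.2 Algebraic kernels

**Definition.** The kernel is *algebraic* if $\operatorname{Im}A(\omega)=\operatorname{Im}B_0(\omega)$ for $\mu$-almost all $\omega$, where $B_0$ is a real matrix polynomial. We then let $\bar m(W)$ be the value taken almost everywhere by $2\dim(\operatorname{Im}B_0(\omega)\cap W)$.

The function $\bar m$ is also supermodular, so the proof of Proposition 1 gives a flag $(\bar W_i)$ and numbers $(\bar\nu_i)$. They depend only on $B_0$, and not on the sampling law.

**Proposition 2.** *If the kernel is algebraic and $D>p^2/4$, then almost surely $W_i=\bar W_i$ and $\nu_i=D\bar\nu_i$ for all $i$.*

Both propositions are proved in Appendix A.

## 3 Rank of the ORFF Gram matrix

Evaluation at $N$ inputs maps $\mathcal F_W$ into $W^N$. Hence the rank of $\tilde{\mathbf K}$ is never more than
$$\mathcal R(N)=\min_W\big\{N\dim W+m(\mathbb R^p)-m(W)\big\}=\sum_{i=1}^sp_i\min(N,\nu_i).$$
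Up to a bounded error, this is the only obstruction.

**Theorem 3.** *We have*
$$\mathcal R(N)-\frac14\sum_ip_i^2\le\operatorname{rank}\tilde{\mathbf K}\le\mathcal R(N),$$
*and $\operatorname{rank}\tilde{\mathbf K}=\mathcal R(N)$ whenever $|N-\nu_i|\ge p_i-1$ for all $i$, in each of the following cases:*

*(a) for any kernel, for Lebesgue-almost every $(x_1,\dots,x_N)$;*

*(b) for an algebraic kernel with $D>p^2/4$ and any fixed distinct inputs, almost surely over the frequencies.*

The proof, in Appendix B, has three steps.

1. We let the phases degenerate, which turns the problem into one about vector polynomials in one variable.
2. We show that the degrees in a minimal basis of these polynomials have no gaps. Differentiating with respect to the nodes would turn a gap into a fixed subspace violating (1). This adapts the idea of the Grauert–Mülich (1975) theorem on vector bundles.
3. We separate the phases from the subspaces, by equidistribution in case (a) and by the linear independence of exponentials over polynomials in case (b).

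The smallest threshold is the minimum of $(m(\mathbb R^p)-m(W))/(p-\dim W)$ over proper subspaces $W$. Taking $U=W^\perp$ gives the interpolation capacity.

**Corollary 4.** *In case (b), set*
$$\nu_s=2D\min_{U\ne0}\frac{\operatorname{rank}(P_UB_0)}{\dim U},$$
*where the rank is taken at a generic frequency. Almost surely, the model fits all labels if $N\le\nu_s-p+1$, and it does not if $N>\nu_s$.*

Some hypothesis is needed in (b). If $B(\omega)=(1,\,2\cos\langle\omega,h\rangle)^*$ with $h\neq0$, every model satisfies $f_2(x)=f_1(x+h)+f_1(x-h)$. On the inputs $x_n=nh$ the rank is then at most $N+2$, although $\mathcal R(N)=2\min(N,D)$ for $D\ge2$.

### 3.1 Application to some operator-valued kernels

Suppose that $\operatorname{Im}B_0(g\omega)=\pi(g)\operatorname{Im}B_0(\omega)$ for a representation $\pi$ of $O(d)$. Then $\bar m$ is invariant, and by uniqueness each $\bar W_i$ is an invariant subspace. This makes the thresholds easy to compute. We take $D>p^2/4$.

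**Example 1 (decomposable kernel).** If $A(\omega)=A$ has rank $r\geq1$, then $W_1=\operatorname{Im}A$ and $\mathcal R(N)=r\min(N,2D)$.

**Example 2 (curl-free and divergence-free kernels).** Here $p=d\ge2$, and $B_0(\omega)=\omega$ or $B_0(\omega)=\|\omega\|^2I-\omega\omega^*$. The representation is irreducible, so there is one threshold:
$$\nu^{\rm curl}=\frac{2D}d,\qquad\nu^{\rm div}=\frac{2D(d-1)}d.$$
For any distinct inputs the rank is almost surely $d\min(N,\nu)$, except possibly when $N$ is odd and $|N-\nu|<1$ (Appendix B.4).

The exception does occur. Take $d=2$, an odd $N=D\ge3$, and inputs symmetric about the origin. The cosine columns span at most $N$ dimensions. The sine columns are odd functions of the input, so they span at most $N-1$. The rank is therefore below $\mathcal R(N)=2N$, and both bounds of Theorem 3(b) are sharp for $p=2$.

**Example 3 (displacement and pressure gradient).** Let a field $v$ have kernel $k(x-z)I_d$, with $k$ smooth and $d\ge3$. We observe $(v,-\nabla\operatorname{div}v)$, so that $p=2d$ and
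$$B_0(\omega)=\begin{pmatrix}I\\\omega\omega^*\end{pmatrix}.$$
The proper nonzero invariant subspaces are $\{(ay,by):y\in\mathbb R^d\}$. They have $\bar m=2(d-1)$ if $b=0$, and $\bar m=0$ otherwise. Since $\bar m(\mathbb R^{2d})=2d$,
$$\nu_1=\frac{2D(d-1)}d,\qquad\nu_2=\frac{2D}d.$$
The parameter count $N=D$ overestimates the interpolation capacity by a factor $d/2$.

## 4 Ridgeless learning with ORFF

Let the inputs be independent, with a law $\rho$ that has a density. Let $y_n=f_*(x_n)+\varepsilon_n$, where the $\varepsilon_n$ are centered, have covariance $\sigma^2I$, and are independent of each other and of everything else. As the penalty tends to zero, ORFF ridge regression converges to $\hat f=f_{\mathbf Z^+y}$. Its normalized variance is
$$\mathcal V_N=\sigma^{-2}\,\mathbb E_\varepsilon\|\hat f-\mathbb E_\varepsilon\hat f\|_{L^2(\rho)}^2.$$
This is a function of the inputs and frequencies. For every target, $\mathbb E_\varepsilon\|\hat f-f_*\|^2_{L^2(\rho)}\ge\sigma^2\mathcal V_N$.

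### 4.1 A peak at every threshold

**Theorem 5.** *Fix any kernel and its frequencies. For every input density, every $N\ge1$ and every $1\le i\le s$,*
$$\mathbb E\Big[\frac1{p+\mathcal V_N}\Big]\le\frac{4p\,(|N-\nu_i|+p)}{p_i^2\,N}.\tag{2}$$
*On the two sides of $\nu_i$ we have, more precisely,*
$$\mathbb E\,\mathcal V_N\ge\begin{cases}\dfrac{p_iN}{\nu_i-N+1}&\text{if }\nu_{i+1}+p\le N\le\nu_i-p,\\[3mm]\dfrac{p_i\nu_i}{N-\nu_i+1}&\text{if }\nu_i+p\le N\le\nu_{i-1}-p.\end{cases}\tag{3}$$

The proof is in Appendix C. For $p=1$, the expressions in (3) are those of Holzmüller (2021). By (2) and Markov's inequality, for fixed $p$ we have $\mathcal V_N\to\infty$ in probability whenever $N\to\infty$ and $N/\nu_i\to1$. The peaks are therefore not caused by rare samples.

### 4.2 Descent between the thresholds

For the converse we spread the inputs by a factor $L$, which amounts to narrowing the bandwidth.

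**Theorem 6.** *Let the kernel be algebraic. Assume that $\mu$ has compact support, on which $B$ is continuous and $P_{\bar W_i^\perp}B(\omega)$ has constant rank for each $0\le i\le s$. Let $\rho$ be the law of $Lx$, where $x$ has a fixed density. Suppose that $N/D\to\alpha\in(0,\infty)$, where $\alpha$ is none of the $\bar\nu_i$. Then there is a constant $C$ such that*
$$\lim_{D\to\infty}\ \liminf_{L\to\infty}\ \mathbb P\big\{\mathcal V_N\le C\ \text{ and }\ \|\tilde{\mathbf K}^+\|\le C\big\}=1.$$

The proof is in Appendix D. In this regime, the variance diverges if and only if $\alpha$ is one of the $\bar\nu_i$. The hypotheses hold in Examples 1–3 when $B=B_0$ and the frequencies lie in an annulus. In Example 3 with $d=3$, the variance diverges at $N/D=2/3$ and $4/3$. It stays bounded at $N/D=1$, where the design matrix is square.

## 5 Conclusion

The interpolation thresholds of an ORFF model are set by the relative position of the subspaces $\operatorname{Im}A(\omega)$. Counting parameters locates the threshold when the flag is trivial, as it is for curl-free and divergence-free kernels. Otherwise the model saturates in several stages, and each stage produces a peak in the variance.

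Two questions remain open. We do not know whether the windows in Theorem 3 must grow linearly with $p$. Theorem 6 also does not say how large the spread $L$ must be.

## Appendix A. Proofs for the thresholds

**Proof of Proposition 1.** Put $G_t(W)=m(W)-t\dim W$. Let $W$ maximize $G_t$ and $W'$ maximize $G_{t'}$, with $t\le t'$. Supermodularity gives
$$G_t(W+W')+G_{t'}(W\cap W')\ge G_t(W)+G_{t'}(W')+(t'-t)\big(\dim W'-\dim(W\cap W')\big).$$
For $t=t'$, this shows that maximizers are closed under sums, so there is a largest one. For $t<t'$, it shows that $W'\subset W$.

The function $t\mapsto\max_WG_t(W)$ is convex and piecewise linear. Let the $\nu_i$ be its breakpoints. A maximizer at one point between consecutive breakpoints is a maximizer on that whole interval, so the inclusion above makes it unique. It is $0$ for large $t$ and $\mathbb R^p$ for $t<0$. By continuity, both $W_{i-1}$ and $W_i$ maximize $G_{\nu_i}$, which is (1). ∎

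**Proof of Proposition 2.** We work with complex frequencies and complex subspaces. Let $\Omega\subset\mathbb C^d$ be the set where $B_0$ has maximal rank, and put $E(\omega)=\operatorname{Im}B_0(\omega)$. Extend $\bar m$ by
$$\bar m(W)=2\min_{\omega\in\Omega}\dim(E(\omega)\cap W).$$
Then $m\ge D\bar m$ on $\Omega^D$. Call $\omega$ *exceptional for $W$* if it does not attain this minimum. For fixed $W$, the exceptional frequencies lie in a proper algebraic subset.

Grassmannians of $\mathbb C^p$ have dimension at most $p^2/4$. The tuples $(W,\omega_1,\dots,\omega_D)$ with every $\omega_j$ exceptional for $W$ thus form a constructible set of dimension at most $p^2/4+D(d-1)<Dd$. So, outside a proper algebraic subset of $\Omega^D$, every $W$ has a non-exceptional $\omega_j$.

Fix a rational $t$, and let $W(t)$ be the largest complex maximizer of $m(W)-Dt\dim W$. By Chevalley's theorem, $\dim(E(\omega_j)\cap W(t))$ is a constructible function of $(\omega_1,\dots,\omega_D)$. It is therefore constant on a dense Zariski-open set. By symmetry, the constant does not depend on $j$. One $\omega_j$ is non-exceptional for $W(t)$, so all of them are, and $m(W(t))=D\bar m(W(t))$.

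Since $m\ge D\bar m$, the subspace $W(t)$ also maximizes $D(\bar m(W)-t\dim W)$, with the same maximum. This holds almost surely for all rational $t$, because the real points of a proper algebraic set are Lebesgue-null. For real frequencies, $W(t)$ is invariant under conjugation, so it is the complexification of a real subspace. The two real maximization problems thus have the same breakpoints and the same flag. ∎

## Appendix B. Proof of the rank theorem

Given subspaces $\mathbf F=(F_1,\dots,F_D)$ of $\mathbb R^q$, frequencies $\xi=(\xi_j)$ and inputs $x=(x_n)$, define
$$Z(\mathbf F,\xi,x):\ \bigoplus_jF_j^2\to(\mathbb R^q)^N,\qquad(v_j,v'_j)_j\mapsto\Big(\sum_j\cos\langle\xi_j,x_n\rangle v_j+\sin\langle\xi_j,x_n\rangle v'_j\Big)_n.$$
The rank of $\tilde{\mathbf K}$ is that of $Z(\mathbf E,\omega,x)$. We call $\mathbf F$ *semistable of slope $\bar\kappa$* if $\sum_j\dim(F_j\cap U)\le\bar\kappa\dim U$ for all subspaces $U$, with equality for $U=\mathbb R^q$.

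### B.1 Vector polynomials

**Lemma 7.** *Let $\mathbf F$ be semistable of slope $\bar\kappa$. There are integers $0\le\kappa_1\le\dots\le\kappa_q$, with mean $\bar\kappa$ and with $\kappa_{a+1}-\kappa_a\le1$, such that for every $n$ and almost every $t\in\mathbb R^D$,*
$$\dim\sum_j(1,t_j,\dots,t_j^{n-1})\otimes F_j=\sum_a\min(n,\kappa_a).\tag{4}$$

*Proof.* It suffices to compute the dimension over the field $\mathbb K=\mathbb R(t_1,\dots,t_D)$. Consider
$$\mathcal M=\{b\in\mathbb K[z]^q:\ \langle b(t_j),v\rangle=0\text{ for all }j\text{ and all }v\in F_j\}.$$
This $\mathbb K[z]$-module contains $\prod_j(z-t_j)\,\mathbb K[z]^q$, so it is free of rank $q$. Following Forney (1975), choose a basis $b_1,\dots,b_q$ whose degrees $\kappa_1\le\dots\le\kappa_q$ have minimal sum. Its leading coefficient vectors are independent, since a dependence would let us lower one degree. Hence
$$\deg\sum_ac_ab_a=\max_a(\deg c_a+\kappa_a)\qquad\text{for }c_a\in\mathbb K[z].\tag{5}$$
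The elements of $\mathcal M$ of degree less than $n$ thus form a space of dimension $\sum_a(n-\kappa_a)_+$. This space is the annihilator of the space in (4), which proves (4). For $n\ge D$ the sum in (4) is direct, so $\sum_a\kappa_a=\sum_j\dim F_j=q\bar\kappa$.

Suppose that $\kappa_{k+1}\ge\kappa_k+2$. Let $\mathcal S$ be the span of $b_1,\dots,b_k$ over $\mathbb K(z)$. By (5), every element of $\mathcal M$ of degree at most $\kappa_k+1$ lies in $\mathcal S$.

Let $a\le k$, and let $\partial_j$ differentiate coefficients with respect to $t_j$. For $l\ne j$ we have $(\partial_jb_a)(t_l)=\partial_j(b_a(t_l))$. This vector is orthogonal to $F_l$, because $F_l$ does not depend on $t$. So $(z-t_j)\partial_jb_a$ belongs to $\mathcal M$. Its degree is at most $\kappa_k+1$, and therefore $\partial_jb_a\in\mathcal S$.

Similarly, the value of $(\partial_z+\sum_j\partial_j)b_a$ at $t_l$ is $\sum_j\partial_j(b_a(t_l))$. This polynomial also lies in $\mathcal M$, and has degree at most $\kappa_k$. Hence $\partial_zb_a\in\mathcal S$.

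Thus $\mathcal S$ is stable under all partial derivatives. Take its reduced echelon basis. A derivative of a basis vector lies in $\mathcal S$ and vanishes at the pivots, so it is zero. Hence $\mathcal S$ is spanned by a real subspace $U$ of dimension $k$.

The $U$-valued elements of $\mathcal M$ have basis $b_1,\dots,b_k$. They are cut out by $\dim P_UF_j$ conditions at each $t_j$. Counting them in large degree gives
$$\kappa_1+\dots+\kappa_k=\sum_j\dim P_UF_j=q\bar\kappa-\sum_j\dim(F_j\cap U^\perp)\ge k\bar\kappa.$$
But $\kappa_k<\kappa_{k+1}$ forces the mean of the first $k$ degrees to be below $\bar\kappa$. This is a contradiction. ∎

### B.2 From polynomials to Fourier phases

**Lemma 8.** *In the setting of Lemma 7, $\operatorname{rank}Z(\mathbf F,\xi,x)\ge\sum_a\min(N,2\kappa_a)$ in both of the following cases:*

*(i) for any distinct inputs and almost every $\xi$;*

*(ii) for any $\mathbb Q$-independent frequencies and almost every $x$.*

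*Proof.* Minors are analytic, so one example suffices in each case.

(i) Choose $u\in\mathbb R^d$ such that the numbers $a_n=\langle u,x_n\rangle$ are distinct. Take $\xi_j=\epsilon\tau_ju$, where $\tau_j>0$ and $t_j=\tau_j^2$ satisfies (4). Replace the $N$ block rows by their divided differences at $a_1,\dots,a_{k+1}$, multiplied by $k!\,\epsilon^{-k}$, for $0\le k<N$. This operation is invertible.

As $\epsilon\to0$, the coefficients in row $k$ tend to the $k$-th derivatives at $0$ of $\cos(\tau_j\,\cdot)$ and $\sin(\tau_j\,\cdot)$. The limit splits into two blocks: even rows with cosine columns, and odd rows with sine columns. Up to nonzero row and column factors, these are the matrices of (4) with $n=\lceil N/2\rceil$ and $n=\lfloor N/2\rfloor$. Their ranks add up to $\sum_a\min(N,2\kappa_a)$. The rank is lower semicontinuous, so any small $\epsilon>0$ works.

(ii) By Kronecker's theorem, the phase vectors $(\langle\xi_j,y\rangle)_j$, for $y\in\mathbb R^d$, are dense in $(\mathbb R/2\pi\mathbb Z)^D$. Choose each $x_n$ so that its phase vector is close to the $n$-th phase vector of an example from (i). ∎

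### B.3 Proof of Theorem 3

The map $Z(\mathbf E,\xi,x)$ sends $\bigoplus_j(E_j\cap W_i)^2$ into $W_i^N$, so it is block triangular. Its $i$-th diagonal block is equivalent to $Z(\mathbf E^i,\xi,x)$, where $E^i_j$ is the projection of $E_j\cap W_i$ on $W_i\ominus W_{i-1}$. For $U\subset W_i\ominus W_{i-1}$,
$$2\sum_j\dim(E^i_j\cap U)=m(W_{i-1}\oplus U)-m(W_{i-1}).$$
By (1), $\mathbf E^i$ is semistable of slope $\nu_i/2$. Let $n_{i1}\le\dots\le n_{ip_i}$ be twice the integers of Lemma 7. In both cases of Lemma 8,
$$\operatorname{rank}Z(\mathbf E^i,\xi,x)\ge\sum_a\min(N,n_{ia}).\tag{6}$$
The rank of $Z(\mathbf E,\xi,x)$ is at least the sum of these bounds.

The $n_{ia}$ have mean $\nu_i$ and consecutive differences at most $2$, so
$$|n_{ia}-\nu_i|\le p_i-1.\tag{7}$$
If $|N-\nu_i|\ge p_i-1$, the right side of (6) therefore equals $p_i\min(N,\nu_i)$. In general, let $k$ be the number of $n_{ia}$ below $\nu_i$. The right side of (6) falls short of $p_i\min(N,\nu_i)$ by at most
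$$\sum_{a\le k}(\nu_i-n_{ia})=\frac1{p_i}\sum_{a\le k<b}(n_{ib}-n_{ia})\le k(p_i-k)\le\frac{p_i^2}4.$$
Taking $\xi=\omega$ proves (a).

For (b), fix the inputs. Let $M(\omega,\xi)$ be the matrix with blocks $\cos\langle\xi_j,x_n\rangle B_0(\omega_j)$ and $\sin\langle\xi_j,x_n\rangle B_0(\omega_j)$. Each of its minors is a finite sum
$$\Delta(\omega,\xi)=\sum_cQ_c(\omega)\,e^{\mathrm i\langle c,\xi\rangle},$$
with distinct $c\in\mathbb R^{dD}$ and polynomials $Q_c$. If $\Delta$ is nonzero at one point, some $Q_c$ is nonzero. Distinct exponentials are linearly independent over polynomials, so the analytic function $\Delta(\omega,\omega)$ is then nonzero almost everywhere. Consequently, for every fixed $(\omega^0,\xi)$,
$$\operatorname{rank}\tilde{\mathbf K}=\operatorname{rank}M(\omega,\omega)\ge\operatorname{rank}M(\omega^0,\xi)\quad\text{almost surely}.\tag{8}$$
Choose $\omega^0$ satisfying the conclusion of Proposition 2, and then $\xi$ by Lemma 8(i). The bounds above apply to $M(\omega^0,\xi)$. Almost surely, the random frequencies have the same thresholds and multiplicities as $\omega^0$. This proves (b). ∎

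### B.4 Curl-free and divergence-free kernels

In (8), let the $\omega^0_j$ run cyclically through the coordinate vectors. Then $M(\omega^0,\xi)$ splits into $d$ scalar designs, each with $\lfloor\nu/2\rfloor$ or $\lceil\nu/2\rceil$ frequencies. By Lemma 8(i) with $q=1$, its rank for almost every $\xi$ is $\sum_a\min(N,n_a)$, where the $n_a\in\{2\lfloor\nu/2\rfloor,2\lceil\nu/2\rceil\}$ have mean $\nu$. This equals the upper bound $d\min(N,\nu)$ unless $N$ lies strictly between the two values.

## Appendix C. Proof of the variance lower bounds

Equip $\mathcal F$ with the inner product of $L^2(\rho)$. It is nondegenerate because the functions are analytic and $\rho$ has a density. Let $\phi_x:\mathcal F\to\mathbb R^p$ be evaluation at $x$, and let $Z_N=(\phi_{x_n})_{n\le N}$. Adjoints and pseudo-inverses refer to this inner product.

Among all least-squares solutions, $Z_N^+y$ has the smallest $L^2(\rho)$ norm. Applying this to each coordinate vector $y$ gives
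$$\mathcal V_N\ge\|Z_N^+\|_F^2.\tag{9}$$

By analyticity, the rank of $Z_N$ is almost surely a constant $h(N)$. Put
$$c_N=h(N+1)-h(N)=\dim\phi_{x_{N+1}}(\ker Z_N).$$
Removing an input enlarges the kernel, so $c_N\le c_{N-1}$. Fix $i$ and define
$$k=\dim W_i-c_N,\qquad k'=c_{N-1}-\dim W_{i-1}.$$
Then $k+k'\ge p_i$. We prove one bound when $k>0$ and another when $k'>0$.

### C.1 Adding an input

Assume $k>0$, and write $\phi=\phi_{x_{N+1}}$. The space $Y=(\phi\ker Z_N)^\perp$ consists of those $y$ with $\phi^*y\in\operatorname{Im}Z_N^*$, and has codimension $c_N$. Let $T$ be the restriction of $(Z_N^+)^*\phi^*$ to $Y$. We have the orthogonal decomposition
$$\ker Z_{N+1}^*=(\ker Z_N^*\times\{0\})\oplus\{(-Ty,y):y\in Y\}.$$
Let $\Pi$ be the projector onto this kernel, and $Q$ its last diagonal $p\times p$ block. Then $Q=(I+T^*T)^{-1}$ on $Y$, and $Q=0$ on $Y^\perp$.

Among the $\dim W_i$ smallest eigenvalues of $Q$, exactly $k$ are positive. By Ky Fan's principle, their sum is at most $\tau=\operatorname{tr}(P_{W_i}Q)$. Each positive eigenvalue $\lambda$ of $Q$ contributes $1/\lambda-1\ge0$ to $\|T\|_F^2$. Hence
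$$\|\phi Z_N^+\|_F^2\ge\|T\|_F^2\ge k^2/\tau-k.$$
Averaging the left side over $x_{N+1}$ gives $\|Z_N^+\|_F^2$. By (9) and Jensen's inequality, $\mathbb E[1/(k+\mathcal V_N)]\le\mathbb E\tau/k^2$.

By exchangeability, $(N+1)\mathbb E\tau$ is the expected trace of $\Pi$ compressed to $W_i^{N+1}$. The projector $\Pi$ vanishes on $Z_{N+1}(\mathcal F_{W_i})$, so this trace is at most the codimension of that space in $W_i^{N+1}$. Applying (6) to the first $i$ diagonal blocks yields
$$\mathbb E\Big[\frac1{k+\mathcal V_N}\Big]\le\frac1{k^2(N+1)}\sum_{l\le i}\sum_a(N+1-n_{la})_+.\tag{10}$$

### C.2 Removing an input

Assume $k'>0$, and put $W=W_{i-1}$. Let $\mathcal N_n\subset\mathcal F$ consist of the functions vanishing at all inputs other than $x_n$. The matrix $M_n=\phi_{x_n}P_{\mathcal N_n}\phi_{x_n}^*$ has rank $c_{N-1}$.

For $y\in\operatorname{Im}M_n$, the smallest function equal to $y$ at $x_n$ and to zero at the other inputs has squared norm $\langle y,M_n^+y\rangle$. Hence $\|Z_N^+\|_F^2\ge\sum_n\operatorname{tr}M_n^+$.

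Among the $p-\dim W$ smallest eigenvalues of $M_n$, exactly $k'$ are positive. Their sum is at most $\tau_n=\operatorname{tr}(P_{W^\perp}M_n)$. Therefore
$$\mathcal V_N\ge\sum_n\frac{k'^2}{\tau_n}\ge\frac{N^2k'^2}{\sum_n\tau_n}.$$

Choose an orthonormal basis $(f_b)$ of $\mathcal N_n$ extending one of $\mathcal N_n\cap\mathcal F_W$. Averaging over $x_n$ gives
$$\mathbb E_{x_n}\tau_n=\sum_b\|P_{W^\perp}f_b\|^2_{L^2(\rho)}\le\dim\big(\mathcal N_n/(\mathcal N_n\cap\mathcal F_W)\big).$$
This quotient embeds in the kernel of the evaluation map $\mathcal F/\mathcal F_W\to(\mathbb R^p/W)^{N-1}$. That map is block triangular, with the diagonal blocks $l\ge i$, and block $l$ has a domain of dimension $\sum_an_{la}$. By (6),
$$\mathbb E\Big[\frac1{\mathcal V_N}\Big]\le\frac1{k'^2N}\sum_{l\ge i}\sum_a(n_{la}-N+1)_+.\tag{11}$$

### C.3 Proof of Theorem 5

By (7), each double sum in (10) and (11) is at most $p(|N-\nu_i|+p)$. One of $k,k'$ is at least $p_i/2$, and $k\le p$. This proves (2).

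If $\nu_{i+1}+p\le N\le\nu_i-p$, Theorem 3(a) gives $c_{N-1}=\dim W_i$, so $k'=p_i$. By (7), the double sum in (11) equals $p_i(\nu_i-N+1)$.

If $\nu_i+p\le N\le\nu_{i-1}-p$, then $c_N=\dim W_{i-1}$ and $k=p_i$. The double sum in (10) equals $p_i(N+1-\nu_i)$.

In both cases, Jensen's inequality gives (3). ∎

## Appendix D. Proof of the variance upper bound

### D.1 Rescaling the outputs

The following lemma is a one-sided form of the change of basis used for Brascamp–Lieb inequalities (Barthe, 1998; Bennett et al., 2008).

**Lemma 9.** *Let $F$ be a random subspace of $\mathbb R^q$ such that $\mathbb E\dim P_UF>\beta\dim U$ for every subspace $U\ne0$. Then $\mathbb EP_{gF}\succeq\beta I$ for some positive definite $g$.*

*Proof.* Let the columns of $\Gamma$ be an orthonormal basis of $F$. For $S\succeq I$, put
$$\Psi(S)=\mathbb E\log\det(\Gamma^*S\Gamma)-\beta\log\det S.$$
Let $H\succeq0$ have norm one and eigenvalues $h_a$. In an eigenbasis of $H$, the Cauchy–Binet formula gives
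$$\det(\Gamma^*e^{tH}\Gamma)=\sum_J\det(\Gamma_J)^2\,e^{t\sum_{a\in J}h_a}.$$
So $t\mapsto\Psi(e^{tH})$ is convex, and it vanishes at $0$.

Let $U_\lambda$ be the sum of the eigenspaces with $h_a>\lambda$. Select independent rows of $\Gamma$ greedily, in order of decreasing $h_a$. This gives a set $J$ with $\det\Gamma_J\ne0$ and $\sum_{a\in J}h_a=\int_0^1\dim P_{U_\lambda}F\,d\lambda$. By monotone convergence,
$$\lim_{t\to\infty}\frac{\Psi(e^{tH})}t\ge\int_0^1\big(\mathbb E\dim P_{U_\lambda}F-\beta\dim U_\lambda\big)\,d\lambda>0.$$
The open sets $\{H:\Psi(e^{tH})>0\}$ increase with $t>0$ and cover the compact set of admissible $H$. So $\Psi>0=\Psi(I)$ outside a compact set, and $\Psi$ attains its minimum at some $S=g^2$.

For $X\succeq0$, the right derivative of $\Psi(g(I+tX)g)$ at $t=0$ is nonnegative. It equals $\operatorname{tr}\big((\mathbb EP_{gF}-\beta I)X\big)$, which proves the claim. ∎

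### D.2 Smallest singular values

**Theorem 10** (Bandeira et al., 2023; Brailovskaya and van Handel, 2024). *Let $X=X_0+\sum_kX_k$ be a symmetric $n\times n$ matrix, with $X_0$ deterministic and the $X_k$ independent, symmetric, centered and of norm at most $R$. Let $\varsigma^2=\|\mathbb E(X-X_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Let $X_{\rm free}=X_0\otimes1+\sum_lA_l\otimes\mathsf s_l$ be the model with the same mean and covariance, built on free standard semicircular variables $\mathsf s_l$. With probability at least $1-2ne^{-t}$, every eigenvalue of $X$ lies within*
$$C_0\big(\sqrt{v\varsigma}\,(\log n)^{3/4}+v\sqrt t+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\big)$$
*of the spectrum of $X_{\rm free}$, where $C_0$ is a universal constant.*

**Lemma 11.** *Let $Y$ have $O(N)$ rows and columns, and consist of independent centered blocks of bounded size and norm. Suppose that, for a fixed $\gamma>0$,*
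$$\lambda_{\min}(\mathbb EY^*Y)^{1/2}-\|\mathbb EYY^*\|^{1/2}\ge\gamma\sqrt N.$$
*Then there is $c>0$ such that $Y^*Y\succeq cNI$ with probability tending to one.*

*Proof.* Write $Y_{\rm free}=\sum_lA_l\otimes(\ell_l+\ell_l^*)$, with creation operators satisfying $\ell_l^*\ell_{l'}=\delta_{ll'}$. Put $Y_1=\sum_lA_l\otimes\ell_l$ and $Y_2=\sum_lA_l\otimes\ell_l^*$. Then $Y_1^*Y_1=\mathbb EY^*Y\otimes1$ and $Y_2Y_2^*=\mathbb EYY^*\otimes1$. The triangle inequality gives $Y_{\rm free}^*Y_{\rm free}\succeq\gamma^2N$.

Consider
$$X=\begin{pmatrix}0&Y^*\\Y&\sqrt N\,I\end{pmatrix}.$$
By a Schur complement, $X_{\rm free}-\lambda$ is invertible if $\lambda\ne\sqrt N$ and $Y_{\rm free}^*Y_{\rm free}+\lambda(\sqrt N-\lambda)$ is invertible. This holds for $|\lambda|\le c_1\sqrt N$, where $0<c_1<1$ and $c_1(1+c_1)<\gamma^2$.

Here $v,R=O(1)$ and $\varsigma=O(\sqrt N)$. With $t=2\log N$, the error in Theorem 10 is $o(\sqrt N)$. So with probability tending to one, $\|Yw\|=\|X(w,0)\|\ge\frac12c_1\sqrt N\|w\|$ for all $w$. ∎

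### D.3 Proof of Theorem 6

Choose $i$ and $\alpha_\pm>0$ with $\bar\nu_{i+1}<\alpha_-<\alpha<\alpha_+<\bar\nu_i$, and put $W=\bar W_i$. It is the unique maximizer of $\bar m-t\dim$ for $t=\alpha_\pm$. Let $E=\operatorname{Im}B(\omega)$, $F^1=E\cap W$ and $F^2=P_{W^\perp}E$. Empty blocks are omitted below.

**Rescaling.** For $0\ne U\subset W$,
$$2\,\mathbb E\dim P_UF^1=\bar m(W)-\bar m(W\ominus U)>\alpha_+\dim U.$$
Lemma 9 gives $g_1$ on $W$ with $2\,\mathbb EP_{g_1F^1}\succeq\alpha_+I$. For $0\ne U\subset W^\perp$,
$$2\,\mathbb E\dim(F^2\cap U)=\bar m(W\oplus U)-\bar m(W)<\alpha_-\dim U.$$
The subspace $F'=W^\perp\ominus F^2$ satisfies $\dim P_UF'=\dim U-\dim(F^2\cap U)$. Lemma 9 therefore applies to it with $\beta=1-\alpha_-/2$, and gives a matrix $g$. The orthogonal complement of $gF'$ in $W^\perp$ is $g^{-1}F^2$. So $g_2=g^{-1}$ satisfies $2\,\mathbb EP_{g_2F^2}\preceq\alpha_-I$.

**Triangular form.** Split each parameter space orthogonally as $\ker B(\omega_j)\oplus\Theta_j^1\oplus\Theta_j^2$, where the first two summands span $\ker P_{W^\perp}B(\omega_j)$. Split the outputs as $W\oplus W^\perp$. After dropping zero columns,
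$$\mathbf Z=\begin{pmatrix}\mathbf Z_1&\mathbf Z_{12}\\0&\mathbf Z_2\end{pmatrix}.$$
The maps $B(\omega_j):\Theta_j^1\to F^1_j$ and $P_{W^\perp}B(\omega_j):\Theta^2_j\to F^2_j$ are bijective. By compactness and constant rank, they and their inverses are uniformly bounded.

Let $\vartheta_{nj}=\langle\omega_j,x_n\rangle$, and let $\Gamma_j^b$ be an orthonormal basis of $g_bF_j^b$, for $b=1,2$. Up to left and right factors that are uniformly bounded with bounded inverses, $\sqrt D\,\mathbf Z_b$ is the matrix $Y^{(b)}$ with blocks
$$\sqrt2\,\big(\cos\vartheta_{nj}\,\Gamma^b_j,\ \sin\vartheta_{nj}\,\Gamma^b_j\big).$$

**Independent phases.** Suppose first that the $\vartheta_{nj}$ are independent and uniform, and independent of the frequencies. Conditionally on the frequencies,
$$\mathbb E\,Y^{(b)*}Y^{(b)}=NI,\qquad\mathbb E\,Y^{(b)}Y^{(b)*}=I_N\otimes2\sum_jP_{g_bF_j^b}.$$
By the law of large numbers, the second matrix is at least $(\alpha_+-o(1))D\,I$ for $b=1$, and at most $(\alpha_-+o(1))D\,I$ for $b=2$. So Lemma 11 applies to $Y^{(1)*}$ and to $Y^{(2)}$. Also, the matrices $(\cos\vartheta_{nj})$ and $(\sin\vartheta_{nj})$ have independent bounded centered entries, so their norms are $O(\sqrt N)$ with probability tending to one.

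Hence there are constants $c,C_1>0$ such that, with probability tending to one,
$$\mathbf Z_1\mathbf Z_1^*\succ cI,\qquad\mathbf Z_2^*\mathbf Z_2\succ cI,\qquad\|\mathbf Z\|<C_1.\tag{12}$$
Under (12), every $(y_1,y_2)\in\operatorname{Im}\mathbf Z$ has the preimage
$$w_2=\mathbf Z_2^+y_2,\qquad w_1=\mathbf Z_1^+(y_1-\mathbf Z_{12}w_2).$$
So $\|\tilde{\mathbf K}^+\|=\|\mathbf Z^+\|^2$ is bounded by a constant.

**Spread inputs.** Fix $N$, $D$ and the frequencies. For a nonzero $a\in\mathbb Z^D$ we have $\sum_ja_j\omega_j\ne0$. The Riemann–Lebesgue lemma then gives $\mathbb E\,e^{\mathrm iL\langle\sum_ja_j\omega_j,\,x\rangle}\to0$ as $L\to\infty$. So the actual phases converge in law, modulo $2\pi$, to independent uniform phases. Condition (12) is open in the phases. By the portmanteau theorem and Fatou's lemma, the lower limit of its probability is at least its probability under independent phases.

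Finally, define $\Sigma$ by $\|f_\theta\|^2_{L^2(\rho)}=\langle\theta,\Sigma\theta\rangle$. As $L\to\infty$, it tends to the block-diagonal matrix with blocks $B(\omega_j)^*B(\omega_j)/(2D)$. So $\|\Sigma\|\le C_2/D$ for large $L$. On the event (12),
$$\mathcal V_N=\|\Sigma^{1/2}\mathbf Z^+\|_F^2\le Np\,\|\Sigma\|\,\|\mathbf Z^+\|^2,$$
which is bounded because $N/D\to\alpha$. ∎
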